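# Limits of Semidefinite Relaxations for the Max-Dense Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph on $n$ vertices and a parameter $k\le n/2$, the Max-Dense Subgraph$_k$ problem asks for $k$ vertices that induce as many edges as possible. Feige and Langberg used semidefinite programming to beat the approximation ratio $k/n$ when $k$ is near $n/2$, and asked what happens for small $k$. We bound the ratio of *every* semidefinite relaxation whose constraints depend only on $n$ and $k$, the graph entering through the objective function. Relative to the value of such a relaxation, no ratio is possible beyond :

- $O\big(\sqrt{(k/n)\log(n/k)}\big)$, if its size is at most $\exp((k^2/n)^{2/5})$.
- $n^{-\alpha(1-\alpha)+\varepsilon}$, if $k=\lfloor n^\alpha\rfloor$ with $0<\alpha\le 1/2$ fixed, $n$ is large, and its size is at most $\exp(n^\delta)$ for a suitable $\delta=\delta(\alpha,\varepsilon)>0$.

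In particular, for $k$ near $\sqrt n$, every such relaxation of polynomial size has integrality gap $n^{1/4}/\mathrm{polylog}(n)$ or more. The exponent $1/4$ is that of the best known approximation algorithm. The bounds are unconditional and hold for unweighted graphs.

## 1 Introduction

For a graph $G=(V,E)$ on $n$ vertices and a set $U\subseteq V$, let $w_G(U)$ be the number of edges with both ends in $U$. In the Max-Dense Subgraph$_k$ (Max-DS$_k$) problem, also called Densest $k$-Subgraph, we maximize $w_G(U)$ over sets of size $k$. We write $Opt(G)$ for the maximum.

Linear programming gives an approximation ratio of about $k/n$. Feige and Langberg [FL01] improved on this for $k$ near $n/2$ by rounding a semidefinite relaxation. For two related problems, Max-Vertex Cover$_k$ and Max-Cut$_k$, they improved on linear programming by a universal additive constant for all $k$. They asked whether their result for Max-DS$_k$ also extends to small $k$, and suggested adding triangle inequalities. Much stronger relaxations have been studied since. We ask how far *any* choice of variables and constraints can go.

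We use the standard model of extended formulations (see [LRS15]). Fix $n$ and $k$. A *semidefinite relaxation of size $R$* for Max-DS$_k$ consists of :

1. An affine subspace $\mathcal A$ of the symmetric $R\times R$ matrices.
2. For every $U\subseteq V$ of size $k$, a positive semidefinite matrix $X_U\in\mathcal A$.
3. For every graph $G$ on $V$, an affine function $\ell_G$ such that $\ell_G(X_U)=w_G(U)$ for all $U$.

Its value on $G$ is
$$Z^*(G)=\sup\{\ell_G(X) : X\in\mathcal A,\ X\succeq0\}.$$
Its *integrality gap* is the least $g$ (possibly infinite) such that $Z^*(G)\le g\cdot Opt(G)$ for all $G$. An analysis that compares a rounded solution with $Z^*(G)$ cannot prove a ratio above $1/g$.

A linear inequality is a diagonal block of order one. Hence the relaxation of [FL01] with all triangle inequalities has size $O(n^3)$. Level $t$ of the sum-of-squares (Lasserre) hierarchy for the constraint $|U|=k$ has size $n^{O(t)}$. The model requires neither symmetry nor an efficient construction. It does require that the feasible region be the same for all graphs.

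Our proof compares a random graph with a graph in which a dense subgraph has been planted. By duality, a relaxation with a small gap attaches to a typical random graph a positive semidefinite matrix certifying that no dense subgraph exists. We show that, after adding noise to the graph, this matrix is very close to a low degree polynomial in the edges that is positive semidefinite on *all* graphs, including the planted ones. This is contradictory if low degree polynomials cannot detect the planting.

### 1.1 Previous work and our results

We prove the following theorem. Table 1 compares it with earlier bounds.

**Theorem 1.1** *Semidefinite relaxations of Max-DS$_k$, as defined above, satisfy the following.*

*(a) : There is a universal constant $c>0$ such that for all $2\le k\le n/2$ and $R\ge2$, every relaxation of size at most $R$ has integrality gap at least*
$$c\left(\frac{\min\{\,n/k,\ k/(\ln R)^{5/2}\,\}}{\ln(en/k)}\right)^{1/2}.$$

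*(b) : For every $0<\alpha\le1/2$ and $\varepsilon>0$ there is $\delta>0$ such that for all large $n$ and $k=\lfloor n^\alpha\rfloor$, every relaxation of size at most $\exp(n^\delta)$ has integrality gap at least $n^{\alpha(1-\alpha)-\varepsilon}$.*

Suppose that $k/n$ is a small constant. By part (a), relaxations of size up to $\exp(\Omega(n^{2/5}))$ can raise the ratio $k/n$ at most to its square root, up to a factor $O(\sqrt{\log(n/k)})$. So within this model there is no universal additive improvement for Max-DS$_k$, with or without triangle inequalities. For polynomial size and $k\approx\sqrt n(\ln n)^{5/4}$, part (a) gives a gap of $\Omega(n^{1/4}/(\ln n)^{9/8})$.

| Relaxation | Range | Integrality gap at least | Source |
|---|---|---|---|
| (SDP-DS2) of [FL01] | $k\le n/2$ | $n/2k$ | [FL01] |
| Sherali-Adams, $\Omega(\frac{\log n}{\log\log n})$ levels | $k=\sqrt n$ | $n^{1/4}/\mathrm{polylog}(n)$ | [BCGVZ12] |
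| Sum-of-squares, degree $n^\delta$ | $k=\sqrt n$ | $n^{1/4-\varepsilon}$ | [JPRX23] |
| Any SDP of polynomial size | $k\approx\sqrt n$ | $n^{1/4}/\mathrm{polylog}(n)$ | Theorem 1.1(a) |
| Any SDP of size $\exp((k^2/n)^{2/5})$ | $\sqrt n\le k\le n/2$ | $\Omega\big(\sqrt{n/(k\ln(en/k))}\big)$ | Theorem 1.1(a) |
| Any SDP of size $\exp(n^\delta)$ | $k=n^\alpha$, $\alpha\le\frac12$ | $n^{\alpha(1-\alpha)-\varepsilon}$ | Theorem 1.1(b) |

Table 1: Lower bounds on integrality gaps for Max-DS$_k$.

**Algorithms :** Bhaskara et al. [BCCFV10] approximate Max-DS$_k$ within a factor $O(n^{1/4+\varepsilon})$ in time $n^{O(1/\varepsilon)}$. The exponent $\alpha(1-\alpha)$ in part (b) is the one predicted by their log-density method. Their linear program has constraints that depend on the graph, so we do not claim a matching upper bound inside our model.

**Specific relaxations :** Feige and Seltser [FS97] found a gap of about $n^{1/3}$ for a basic semidefinite relaxation. Bhaskara et al. [BCGVZ12] proved polynomial gaps for the Sherali-Adams and Lasserre hierarchies. Closest to our work, Jones, Potechin, Rajendran and Xu [JPRX23] proved sum-of-squares lower bounds up to the log-density threshold for $k\le\sqrt n$. We obtain the same exponent for all semidefinite relaxations. Our proof does not use a sum-of-squares lower bound.

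**General relaxations :** Lee, Raghavendra and Steurer [LRS15] proved superpolynomial lower bounds on the size of semidefinite relaxations of constraint satisfaction problems. Kothari and Lin [KL26] recently obtained nearly exponential bounds, and [arX26] derives exponential bounds from bounded independence. The theorems of [LRS15, KL26] hide a hard instance among many free Boolean variables, which does not respect the constraint $|U|=k$. We know of no earlier polynomial gap for Max-DS$_k$ that holds for all semidefinite relaxations of polynomial size.

**Techniques :** Replacing a planted distribution by its low degree part is the pseudo-calibration idea of [BHKKMP19]. Its relation to sum-of-squares is studied in [HKPRSS17], and it is applied to general linear programs in [BR20]. The iteration in Lemma 2.4, which splits a noisy matrix into a square and a smaller variance term, comes from [KL26]. There it is applied to the factor indexed by solutions, and the error is weighed against the maximum of a pseudo-density. We apply it to the factor indexed by graphs and bound the error in $L^2$, so that a second moment estimate on the planting suffices. This needs polynomial approximation in $L^4$, which we get from the complex time argument of Mendel and Naor [MN14].

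### 1.2 Structure

Section 2 reduces lower bounds on the gap to an estimate on planted graphs. Sections 3 and 4 give two plantings, which prove parts (a) and (b) of Theorem 1.1. The Appendix contains proofs of several known facts in the form in which we use them.

## 2 From planted graphs to integrality gaps

From now on $2\le k\le n/2$, and we set
$$h=\ln(en/k),\qquad p=h/k.$$
In this section we assume $p<1$. Inner products and norms of functions on graphs refer to the random graph $G(n,p)$. For a matrix valued function $M$ we write $\|M\|=(E\,|M(G)|_F^2)^{1/2}$, where $|\cdot|_F$ is the Frobenius norm.

Let $G_{ij}\in\{0,1\}$ indicate whether $ij$ is an edge. As $F$ ranges over sets of pairs of vertices, the functions
$$\chi_F(G)=\prod_{ij\in F}\frac{G_{ij}-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis. A function has *degree at most $D$* if it is spanned by the $\chi_F$ with $|F|\le D$. For complex $z$ define the operator $T_z$ by $T_z\chi_F=z^{|F|}\chi_F$. For $z\in[0,1]$, the value $T_zf(G)$ is the expectation of $f$ after each pair is independently resampled with probability $1-z$. On matrices, $T_z$ acts entrywise.

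A *planting* is a joint distribution of a $k$-set $U$ and a graph $H$. Its *value* is $E[w_H(U)]$. Given an integer $D$, put
$$\Lambda_U=\sum_{|F|\le D}E[\chi_F(H)\mid U]\,\chi_F .$$
Then
$$\langle\Lambda_U,f\rangle=E[f(H)\mid U]\quad\text{for every $f$ of degree at most $D$.}\tag{1}$$
We call the planting *$D$-quiet* if $E\,|\langle\Lambda_U,\Lambda_{U'}\rangle|\le4$, where $U'$ is an independent copy of $U$.

**Theorem 2.1** *Let $D\ge2$, and suppose there is a $D$-quiet planting of value $W$. Then every relaxation whose size $R$ satisfies*
$$20(R+1)^3<\exp(D^{2/5}/250)\tag{2}$$
*has integrality gap greater than $W/(32kh)$.*

The proof has three parts.

**The certificate :**
The first lemma combines the factorization theorem for semidefinite lifts [GPT13] with a rescaling in the spirit of [BDP15]. It is proved in Appendix A.

**Lemma 2.2** *Consider a relaxation of size $R$, and let $m>0$. For some $r\le R+1$ there are positive semidefinite $r\times r$ matrices $B(U)$, one for each $k$-set, and $A(G)$, one for each graph with $Z^*(G)\le m$, such that*
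$$1-\frac{w_G(U)}{m}=\mathrm{tr}\big(A(G)B(U)\big),\qquad \mathrm{tr}\,A(G)\le1,\qquad \mathrm{tr}\,B(U)\le r .$$

**Approximation by polynomials :**
Truncating the expansion of a noisy function gives a good approximation in $L^2$. We will square the approximating polynomial, so we need one that is good in $L^4$.

**Lemma 2.3** *Let $f$ be a real function on graphs, let $0<t\le1$, and let $d\ge1$ be an integer. There is a real function $P$ of degree at most $d$ with*
$$\|T_{e^{-t}}f-P\|_4\le\exp(-dt^{3/2}/15)\,\|f\|_4 .$$

**Proof :** Assume $\|f\|_4=1$. By duality, the $L^4$ distance from $T_{e^{-t}}f$ to the functions of degree at most $d$ equals $E[\phi\,T_{e^{-t}}f]$ for some real $\phi$ that is orthogonal to these functions and has $\|\phi\|_{4/3}\le1$. The polynomial $\psi(z)=E[\phi\,T_zf]$ is then divisible by $z^d$.

Let $\Sigma$ be the closed sector $|\arg\zeta|\le\pi/3$. By Lemma A.1 of the appendix, $T_{e^{-\zeta}}$ does not increase $L^4$ norms for $\zeta\in\Sigma$. Hölder's inequality gives $|\psi(e^{-\zeta})|\le1$ on $\Sigma$.

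Every $z$ with $0<|z|\le e^{-\pi}$ can be written as $e^{-\zeta}$ with $\mathrm{Re}\,\zeta\ge\pi\ge|\mathrm{Im}\,\zeta|$, and this $\zeta$ lies in $\Sigma$. The maximum principle for $\psi(z)/z^d$ therefore gives $|\psi(z)|\le(e^\pi|z|)^d$ in this disc. In particular,
$$|\psi(e^{-\zeta})|\le e^{-\pi d}\quad\text{when }\mathrm{Re}\,\zeta=2\pi .$$

Now consider the function $\psi(e^{-\zeta})\exp(d\,\zeta^{3/2}/15)$ on the triangle $\Sigma\cap\{\mathrm{Re}\,\zeta\le2\pi\}$. On the two slanted sides $\mathrm{Re}\,\zeta^{3/2}=0$. On the vertical side $|\zeta|^{3/2}\le(4\pi)^{3/2}<15\pi$. So the function has modulus at most 1 on the boundary, and hence also at $\zeta=t$. This is the required bound on $\psi(e^{-t})$. ■

**Lemma 2.4** *Let $D\ge2$, and let $A$ map graphs to symmetric $r\times r$ matrices with $0\preceq A(G)\preceq I$. There is a matrix valued function $S$, with entries of degree at most $D$, such that $S(G)\succeq0$ for every graph $G$ and*
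$$\|T_{1/2}A-S\|\le5r^2\exp(-D^{2/5}/250).$$

**Proof :** Let $L=\lceil D^{2/5}\rceil$, $t=(\ln2)/L$ and $T=T_{e^{-t}}$, so that $T^L=T_{1/2}$. Starting from $A_0=A$, define
$$M_j=T\big(A_j^{1/2}\big),\qquad A_{j+1}=TA_j-M_j^2 .$$
We claim that $0\preceq A_j(G)\preceq4^{-j}I$ for all $G$. Assume this for $j$, and let $Y$ be the value of $A_j^{1/2}$ at a noisy copy of $G$. Then $A_{j+1}(G)=E[(Y-EY)^2]\succeq0$. For $a=2^{-j-1}$ we have $-aI\preceq Y-aI\preceq aI$, and thus
$$A_{j+1}(G)=E[(Y-aI)^2]-(EY-aI)^2\preceq a^2I .$$
This proves the claim. Unwinding the recursion gives
$$T_{1/2}A=A_L+\sum_{j=0}^{L-1}T^{L-1-j}\big(M_j^2\big).\tag{3}$$

Let $d=\lfloor D/2\rfloor$ and $\eta=\exp(-D^{2/5}/250)$. Since $d\ge D/3$ and $L\le2D^{2/5}$, we have $\exp(-dt^{3/2}/15)\le\eta$. The entries of $A_j^{1/2}$ are bounded by $2^{-j}$. Apply Lemma 2.3 to each entry on or above the diagonal. We obtain a symmetric matrix $P_j$ with entries of degree at most $d$, such that every entry of $N_j=M_j-P_j$ has $L^4$ norm at most $2^{-j}\eta$.

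We have $M_j^2-P_j^2=M_jN_j+N_jM_j-N_j^2$, and $M_j$ has operator norm at most $2^{-j}$ on every graph. Also $|N_j^2|_F\le|N_j|_F^2$, which is a sum of $r^2$ squared entries. Hence
$$\|M_j^2-P_j^2\|\le4^{-j}(2r\eta+r^2\eta^2)\le3\cdot4^{-j}r^2\eta .$$

Define $S=\sum_{j<L}T^{L-1-j}(P_j^2)$. The operator $T$ is an average and does not raise degrees. So $S$ is positive semidefinite on every graph and has degree at most $2d\le D$. As $T$ does not increase $L^2$ norms, (3) yields
$$\|T_{1/2}A-S\|\le\sqrt r\,4^{-L}+4r^2\eta\le5r^2\eta .$$
■

**Analysis :**

**Proof of Theorem 2.1 :** Suppose that a relaxation of size $R$ has gap $g\le W/(32kh)$. Set $m=8gkh$. Then $m\ge1$ and $W\ge4m$.

Call a graph *bad* if $Opt(G)>8kh$. In $G(n,p)$, the variable $w_G(U)$ is binomial with mean at most $kh/2$. Therefore
$$\Pr(w_G(U)>8kh)\le\exp\big((e-1)kh/2-8kh\big)\le e^{-7kh}.$$
Since $n\le\binom nk\le e^{kh}$, the probability of a bad graph is at most $e^{-6kh}\le n^{-6}$.

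Every graph that is not bad has $Z^*(G)\le m$. Take $A$ and $B$ from Lemma 2.2, and set $A(G)=0$ on bad graphs. For a symmetric matrix valued function $M$ define
$$\Phi(M)=E_U\big\langle\Lambda_U,\ \mathrm{tr}\big(M(\cdot)B(U)\big)\big\rangle .$$
We estimate $\Phi(T_{1/2}A)$ from both sides.

*Lower bound.* We have $\Phi(M)=E_G\,\mathrm{tr}(M(G)\Psi(G))$, where $\Psi(G)=E_U[\Lambda_U(G)B(U)]$. Since $0\le\mathrm{tr}(B(U)B(U'))\le r^2$ and the planting is quiet,
$$\|\Psi\|^2=E_{U,U'}\big[\langle\Lambda_U,\Lambda_{U'}\rangle\,\mathrm{tr}(B(U)B(U'))\big]\le4r^2 .$$
Thus $|\Phi(M)|\le2r\|M\|$. Let $S$ be given by Lemma 2.4. By (1), $\Phi(S)=E\,\mathrm{tr}(S(H)B(U))\ge0$. It follows that
$$\Phi(T_{1/2}A)\ge-10r^3\exp(-D^{2/5}/250).\tag{4}$$

*Upper bound.* Let $f_U(G)=1-w_G(U)/m$, so that
$$\mathrm{tr}(A(G)B(U))=f_U(G)-\mathbf 1_{bad}(G)f_U(G).$$
The function $T_{1/2}f_U$ has degree at most one, and its value at $H$ is at most $1-w_H(U)/(2m)$. By (1), the first term contributes at most $1-W/(2m)\le-1$ to $\Phi(T_{1/2}A)$.

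Expanding $w_G(U)$ over pairs of vertices, we write $\mathbf 1_{bad}(G)f_U(G)$ as a sum of at most $n^2$ products $a(G)b(U)$ with $|a|\le\mathbf 1_{bad}$ and $|b|\le1$. Quietness gives $\|E_U[b(U)\Lambda_U]\|_2\le2$. So the contribution of each product has absolute value
$$\big|\big\langle E_U[b(U)\Lambda_U],\,T_{1/2}a\big\rangle\big|\le2\|a\|_2\le2n^{-3}.$$
As $n\ge4$, we conclude that $\Phi(T_{1/2}A)\le-1+2/n\le-1/2$.

Together with (4) this gives $20r^3\ge\exp(D^{2/5}/250)$, so (2) fails. ■

## 3 Arbitrary values of $k$

When $k$ is large, adding edges inside $U$ is easily detected from the degrees. We compensate by removing edges between $U$ and its complement.

**Proof of Theorem 1.1(a) :** Let $D$ be the least integer satisfying (2), so $D=O((\ln R)^{5/2})$. Put
$$q=\frac kn,\qquad\mu=\frac{k^2}n,\qquad\theta=\frac1{12\sqrt{p(\mu+D)}} .$$
We show that the gap is at least $\theta/512$. This suffices, since
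$$\frac{1}{p(\mu+D)}\ge\frac{\min\{n/k,\ k/D\}}{2h}.$$
Every gap is at least 1, so we may assume $\theta\ge512$. Then $p\le1/(144\theta^2)$, which gives $p\le1/2$ and $p\theta\le1/2$. Also $\theta^2\le1/(p\mu)\le1/q$, so $\theta q\le1$.

**The planting :**
Choose the $k$-set $U$ uniformly. Let $y_i=1-q$ for $i\in U$ and $y_i=-q$ otherwise. Put each pair $ij$ into $H$ independently with probability $p(1+\theta y_iy_j)$. By the inequalities above, these numbers lie in $[0,1]$. The value of the planting is at least
$$\binom k2p\,\theta(1-q)^2\ge\frac{kh\theta}{16}.$$
By Theorem 2.1, the following lemma completes the proof.

**Lemma 3.1** *This planting is $D$-quiet.*

**Proof :** Let $U'$ be an independent copy of $U$, with vector $y'$, and put $u_i=y_iy_i'$. Let
$$\lambda=\frac{\theta^2p}{1-p}\le\frac1{72(\mu+D)} .$$
Given $U$, the edges of $H$ are independent, and $\chi_{\{ij\}}(H)$ has mean $\sqrt\lambda\,y_iy_j$. Hence
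$$\langle\Lambda_U,\Lambda_{U'}\rangle=\sum_{s=0}^D\sigma_s,$$
where $\sigma_s$ is the $s$-th elementary symmetric polynomial in the numbers $a_{ij}=\lambda u_iu_j$, $i<j$.

Let $X=|U\cap U'|$ and $Q=\sum_iu_i^2$. Then $\sum_iu_i=X-\mu$. Splitting the vertices according to whether they lie in both sets, in one, or in neither, we get
$$Q\le X+2kq^2+nq^4\le X+2\mu .$$
Moreover,
$$\Big|\sum a_{ij}\Big|\le\frac\lambda2\big((X-\mu)^2+Q\big),\qquad\sum a_{ij}^2\le\frac{\lambda^2Q^2}2 .$$
Fix $1\le s\le D$. We apply Lemma B.1 of the appendix, and then the inequality $2|X-\mu|\le(X-\mu)^2/s+s$. This gives
$$|\sigma_s|^{1/s}\le e\lambda\Big(\frac{(X-\mu)^2}s+2Q\Big)\le e\lambda\Big(\frac{2(X-\mu)^2}s+s+6\mu\Big).$$
By Lemma B.2, the $L^s$ norm of $(X-\mu)^2$ is at most $3s(\mu+s)$. The triangle inequality in $L^s$ now yields
$$E|\sigma_s|\le\big(12e\lambda(\mu+s)\big)^s\le(e/6)^s\le2^{-s}.$$
Since $\sigma_0=1$, we obtain $E|\langle\Lambda_U,\Lambda_{U'}\rangle|\le2$. ■

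## 4 Values of $k$ below $\sqrt n$

Here two random $k$-sets rarely meet, and a denser graph can be planted. The obstacle is the rare appearance of a small, very dense subgraph. We exclude it by conditioning, as is done in the low degree analysis of Dhawan, Mao and Wein [DMW23].

**Proof of Theorem 1.1(b) :** The case $\alpha=1/2$ follows from part (a), so let $\alpha<1/2$. Fix constants $\beta$ and $\tau$ with
$$\alpha<\beta<\min\{1/2,\ \alpha+\varepsilon\},\qquad1/\beta<\tau<1/\alpha .$$
Let $D=\lfloor n^\gamma\rfloor$, where the constant $\gamma>0$ is so small that
$$(2D)^{2\tau}k^{1-\beta\tau}=o(1)\qquad\text{and}\qquad(2D)^{2\tau}k^\tau/n=o(1).\tag{5}$$
Such a $\gamma$ exists because $\beta\tau>1$ and $\alpha\tau<1$. We take $n$ large, so in particular $p<1$.

**The planting :**
Choose $U$ uniformly. Let $J$ be a random graph on $U$ with edge probability $k^{-\beta}$, conditioned on the following event : for every $v\le2D$, no $v$ vertices span more than $\tau v$ edges. Let $H$ be the union of $J$ and an independent copy of $G(n,p)$.

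By (5), $(2D)^2k^{-\beta}\le1$, and before conditioning the event fails with probability at most
$$\sum_{v=2}^{2D}k^v\big((2D)^2k^{-\beta}\big)^{\tau v}=o(1).$$
By Chebyshev's inequality, the unconditioned graph has at least $k^{2-\beta}/4$ edges with probability $1-o(1)$. Hence the planting has value at least $k^{2-\beta}/8$.

**Lemma 4.1** *For large $n$ this planting is $D$-quiet.*

**Proof :** Given $U$ and $J$, the mean of $\chi_F(H)$ is $((1-p)/p)^{|F|/2}$ if $F\subseteq J$, and zero otherwise. So all coefficients of $\Lambda_U$ are nonnegative. As $1/p\le k$,
$$E|\langle\Lambda_U,\Lambda_{U'}\rangle|=\sum_{|F|\le D}\big(E\chi_F(H)\big)^2\le\sum_{|F|\le D}k^{|F|}\Pr(F\subseteq J)^2 .$$

Suppose that $F$ consists of $s\ge1$ pairs touching $v$ vertices, so $2\le v\le2D$. If $s>\tau v$ then $\Pr(F\subseteq J)=0$. Otherwise $\Pr(F\subseteq J)\le2(k/n)^vk^{-\beta s}$, where the factor 2 accounts for the conditioning. There are at most $n^v(2D)^{2s}$ such sets $F$. Thus the sum is at most
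$$1+4\sum_{v=2}^{2D}\Big(\frac{k^2}n\Big)^v\sum_{1\le s\le\tau v}\big((2D)^2k^{1-2\beta}\big)^s\ \le\ 1+8\sum_{v=2}^{2D}\left(\frac{(2D)^{2\tau}k^{\tau+2-2\beta\tau}}n\right)^v .$$
Here we used that the inner geometric sum has ratio at least 2. Since $\beta\tau>1$, the last expression is $1+o(1)$ by (5). ■

Take $\delta=\gamma/3$. For large $n$, every $R\le\exp(n^\delta)$ satisfies (2). By Theorem 2.1 the gap exceeds $k^{1-\beta}/(256h)$. Since $\alpha(\beta-\alpha)<\varepsilon/2$ and $h=O(\log n)$, this is at least $n^{\alpha(1-\alpha)-\varepsilon}$. ■

## 5 Summary and concluding remarks

For $k\le\sqrt n$, semidefinite relaxations with a fixed feasible region and size $\exp(n^{o(1)})$ cannot improve the log-density exponent. For larger $k$, and within the size bound of Table 1, they can improve the ratio $k/n$ at most to roughly its square root. We have not optimized the constants or the exponent $2/5$.

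Several questions remain open. We do not know whether some relaxation of polynomial size in our model has gap $n^{1/4+\varepsilon}$ for all $k$. When $k/n$ is a small constant, relaxations of polynomial size may have gaps much larger than $\sqrt{n/k}$. It would also be useful to extend Theorem 2.1 to constraints that depend on the graph, such as those of [BCCFV10].

Finally, we have treated only one of the four problems of [FL01]. The other three also have objective functions that are linear in the edges, but we have not found plantings that give strong bounds for them.

# Appendix

## A Certificates and noise

**Proof of Lemma 2.2 :** Append to all matrices of $\mathcal A$ a diagonal block of order one, fixed to the value 1. Then keep only the matrices supported on the span of the ranges of the $X_U$, and let $r\le R+1$ be the dimension of this span. These steps keep every $X_U$ feasible and do not increase any $Z^*(G)$.

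The convex hull of the $X_U$ now contains a positive definite matrix. Choose one of maximum determinant, and apply a congruence that turns it into $I$. Let $B(U)$ be the image of $X_U$. The derivative of $\ln\det((1-x)I+xB(U))$ at $x=0$ is $\mathrm{tr}\,B(U)-r$. By maximality it is not positive, so $\mathrm{tr}\,B(U)\le r$.

Let $Z^*(G)\le m$. Since $I$ is strictly feasible, semidefinite duality provides $C\succeq0$ such that $Z^*(G)-\ell_G(X)=\mathrm{tr}(CX)$ on the whole affine subspace. The appended block expresses the constant 1 as $\mathrm{tr}(C_0X)$ with $C_0\succeq0$. Set
$$A(G)=\frac{C+(m-Z^*(G))\,C_0}{m}.$$
Then $\mathrm{tr}(A(G)X)=1-\ell_G(X)/m$ on the subspace. Taking $X=B(U)$ gives the required identity. Taking $X=I$ gives $\mathrm{tr}\,A(G)\le1$, because $\ell_G(I)$ is an average of the nonnegative numbers $w_G(U)$. ■

The next lemma is a special case of a theorem of Liskevich and Perelmuter [LP95].

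**Lemma A.1** *If $|\arg\zeta|\le\pi/3$, then $\|T_{e^{-\zeta}}f\|_4\le\|f\|_4$ for every complex function $f$ on graphs.*

**Proof :** Let $\mathcal C$ be the closed convex cone $|\arg z|\le\pi/6$. It contains the disc $|z-2|\le1$. Let $\kappa(z)=|z|^2z$. For complex $a$ and $b$, put $u=a-b$ and $z_x=b+xu$. Differentiating $\kappa(z_x)$ gives
$$(a-b)\,\overline{(\kappa(a)-\kappa(b))}=\int_0^1\big(2|z_x|^2|u|^2+\bar z_x^{\,2}u^2\big)\,dx\ \in\ \mathcal C .$$

Define $\Delta$ by $\Delta\chi_F=|F|\chi_F$, and let $G^{ij}$ be $G$ with the pair $ij$ resampled. For every function $\phi$,
$$E\big[\Delta\phi\cdot\overline{\kappa(\phi)}\big]=\frac12\sum_{i<j}E\Big[\big(\phi(G)-\phi(G^{ij})\big)\,\overline{\big(\kappa(\phi(G))-\kappa(\phi(G^{ij}))\big)}\Big]\ \in\ \mathcal C .$$
Now let $f_x=T_{e^{-x\zeta}}f$, whose derivative in $x$ is $-\zeta\Delta f_x$. Since $\pi/3+\pi/6=\pi/2$,
$$\frac d{dx}E|f_x|^4=-4\,\mathrm{Re}\Big(\zeta\,E\big[\Delta f_x\cdot\overline{\kappa(f_x)}\big]\Big)\le0 .$$
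Comparing $x=0$ with $x=1$ proves the lemma. ■

## B Estimates for Section 3

The first estimate is of the kind studied in [GY20].

**Lemma B.1** *For $s\ge1$, the $s$-th elementary symmetric polynomial $\sigma_s$ of real numbers $a_1,\dots,a_N$ satisfies*
$$|\sigma_s|^{1/s}\le e\left(\frac{|\sum a_i|}s+\sqrt{\frac{\sum a_i^2}s}\right).$$

**Proof :** Call the two summands $x$ and $y$. We may assume $x+y>0$. For complex $z$ we have $|1+za_i|^2\le\exp(2a_i\mathrm{Re}\,z+a_i^2|z|^2)$. On the circle $|z|=1/(x+y)$ this gives
$$\Big|\prod_i(1+za_i)\Big|\le\exp\big(sx|z|+sy^2|z|^2/2\big)\le e^s .$$
Since $\sigma_s$ is the coefficient of $z^s$ in the product, Cauchy's estimate completes the proof. ■

**Lemma B.2** *Let $X$ be the size of the intersection of two independent uniform $k$-subsets of $V$, and let $\mu=k^2/n$. For every integer $s\ge1$,*
$$E(X-\mu)^{2s}\le(3s(\mu+s))^s .$$

**Proof :** By Theorem 4 of [Hoe63], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So for $|t|\le1$,
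$$Ee^{t(X-\mu)}\le\exp\big(\mu(e^t-1-t)\big)\le e^{\mu t^2}.$$
Take $t=\sqrt{s/(\mu+s)}$, so that $Ee^{t|X-\mu|}\le2e^s$. For $x\ge0$ we have $x^{2s}\le(2s/(et))^{2s}e^{tx}$. Therefore
$$E(X-\mu)^{2s}\le2\big(4s(\mu+s)/e\big)^s\le(3s(\mu+s))^s .$$
■
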